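# Private Federated Submodular Maximization over Overlapping Clients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated submodular maximization, several clients choose $k$ out of $m$ items to serve $n$ individuals while hiding their data from an untrusted server. The known private greedy algorithm keeps the ratio $1-1/e$, but it assumes that no individual is known to two clients. We ask what happens without this assumption, and we determine the best approximation ratio up to constant factors. In our main setting, each of $l$ clients owns some of the items and knows who benefits from them. For maximum coverage and facility location under client-level differential privacy, with any additive error between $\mathrm{poly}(m)\,n^{0.51}$ and $n/m$, the optimal ratio is

$$\Theta\left(\min\left\{1,\ \Big(\frac{\log^3 n}{l}\Big)^{1/4}+\frac{\log n}{k^{1/3}}+\frac km\right\}\right).$$

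We also find the optimal ratio when whole tuples are replicated across clients, and when privacy must cover everything that the clients jointly know about an individual. One polynomial-time algorithm with pure differential privacy attains all of these ratios. The matching lower bounds hold for interactive protocols with approximate privacy and unlimited computation.

**CCS CONCEPTS:** • **Theory of computation** → **Approximation algorithms analysis**; • **Security and privacy** → **Privacy-preserving protocols**.

**KEYWORDS:** submodular maximization, differential privacy, vertical federation, lower bounds

## 1 INTRODUCTION

Federated computation allows organizations to analyze their combined data without pooling it. Each organization, called a client, keeps its records and sends randomized summaries to a server. The populations served by different clients are rarely separate. A patient visits several hospitals, and a reader follows several publishers.

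We study the effect of such overlap on *submodular maximization*, where the task is to choose $k$ items with the largest total utility for a population. The private federated version of this problem was introduced in [1]. Its algorithm, FDP-Greedy, adds up noisy marginal gains from the clients and achieves the ratio $1-1/e$ with an additive error. That work assumes, as a simplification, that the clients hold disjoint data sets.

Its own experiments suggest why one would want to drop the assumption. One task there is to select publication venues that together reach the most researchers. The natural holder of a venue's author list is the venue, so a researcher's data is spread over many clients. Adding up the clients' gains then counts the researcher many times. If $k$ venues have the same authors and $k$ slightly smaller venues have disjoint authors, this rule picks the first group and loses a factor of almost $k$.

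Without privacy, the clients could remove the duplicates. Under *differential privacy* (DP) [8] with an untrusted server, they cannot reveal whom they hold. This raises our question: **what approximation ratio can a private federated protocol achieve when the clients overlap?**

**Our Results.** We consider two forms of overlap. In the *split* model, each client owns some items and knows their benefit to each individual, as in the example above. In the *replicated* model, an individual's whole utility function is stored at an unknown set of clients and should be counted once. We also consider two privacy requirements. *Client-level* DP, as in [1], protects an individual's entry at each client. *Individual-level* DP protects the individual's entries at all clients together.

Table 1 answers the question in all four cases. It holds for every fixed $\varepsilon>0$, every $0\le\delta\le 1/(nl^2)$, and every additive error between $\mathrm{poly}(m)\,n^{1/2+\beta}$ and $n/m$, where $\beta>0$ is an arbitrarily small constant.

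**Table 1: The optimal ratio is $\Theta(\min\{1,\max\{\rho,k/m\}\})$, with $\rho$ as shown. Here $\lambda=\ln n/\ln\ln n$.**

| | Split model | Replicated model |
|---|---|---|
| Client-level DP | $\max\{(\ln^3 n/l)^{1/4},\ \ln n/k^{1/3}\}$ | $(\ln^3 n/l)^{1/2}$ |
| Individual-level DP | $\max\{\lambda/\sqrt l,\ \lambda^2/k\}$ | $\lambda^2/l$ |

For example, if every item has its own client, the optimal client-level ratio is $\Theta(\min\{1,\log n/k^{1/3}+k/m\})$. By comparison, adding up the clients' gains guarantees only $\Omega(1/\min\{k,l\})$ in the split model and $\Omega(1/l)$ in the replicated model.

Our algorithm runs greedy on a surrogate objective that discounts repeated coverage as steeply as privacy permits. It selects $K$ times too many items and then keeps a random $1/K$ fraction. In the split model, an individual who was counted many times is covered by many different items and is likely to stay covered. Balancing the loss from thinning against the loss from overcounting gives the exponents $1/4$ and $1/3$. Our contributions are as follows:

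- We formulate private federated submodular maximization for overlapping clients. (Section 3)
- We give an algorithm that attains every ratio in Table 1, and we identify when it recovers $1-1/e-o(1)$. (Section 4)
- We prove matching lower bounds, which already hold for maximum coverage. (Section 5)

## 2 RELATED WORK

**Private Submodular Maximization.** The greedy algorithm has ratio $1-1/e$ for monotone submodular functions under a cardinality constraint [21]. Gupta et al. [12] and Mitrovic et al. [20] made it private with a trusted curator. In that setting, Ghazi et al. [11] came arbitrarily close to this ratio with additive error $O(k\log m/\varepsilon)$ and pure DP, and Dhulipala and Li [7] studied a finer-grained privacy notion for coverage. A curator sees all the data, so overlap causes no difficulty. The federated algorithms of [1] and of Rafiey [23] maximize a sum of the clients' objectives. Under overlap, the true objective is no longer such a sum.

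**Vertically Partitioned Data.** Private analysis of attributes held by different parties goes back to Dwork and Nissim [9]. McGregor et al. [19] showed that two parties need additive error $\tilde\Omega(\sqrt n)$ to compute an inner product. Later work treats clustering [16] and linear regression [2], and Hehir et al. [13] give mergeable private sketches for counting unions. To our knowledge, the approximation ratio of coverage problems in this setting has not been studied.

**Estimating Unions from Limited Information.** Our tools come from this area. Linial and Nisan [17] used Chebyshev polynomials to show that intersections of up to $d$ sets determine a union of $M\ge d^2$ sets within a factor $\Theta(M/d^2)$. Polynomial estimators and moment matching also give the bounds for support size in [26], and Chen et al. [5] applied moment matching to locally private distinct counting. The closest results concern *noisy population recovery*. Polyanskiy et al. [22] and De et al. [6] showed that estimating the probability of the all-zero string from $M$ noisy bits takes $\exp(\Theta(M^{1/3}))$ samples. This is the source of our $\log^3 n$ threshold.

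Lemmas 4.3 and 5.1 are multiplicative counterparts of these estimation results, and the replicated model follows from them fairly directly. The split model is our main contribution. Its optimal ratio can be polynomially better than the best estimation ratio (Remark 5.4), so both the algorithm and the hard instances need further ideas.

## 3 PRELIMINARIES

This section defines the problem and states the results that we use. Throughout, $\varepsilon>0$ and $\beta\in(0,1/2)$ are fixed. Hidden constants depend only on them, and $n$ is larger than a constant depending on them.

**Overlapping Clients.** There is a public ground set $V$ of $m$ items, a public roster $[n]$ of individuals, and a budget $1\le k\le m$. Client $j\in[l]$ holds an *entry* $f_{uj}:2^V\to[0,1]$ for each individual $u$. The entry is zero if $j$ knows nothing about $u$. The *record* of $u$ is $(f_{u1},\dots,f_{ul})$, and a data set $D$ consists of $n$ records. We define

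$$f_u=\max_{j}f_{uj},\qquad f_D=\sum_{u}f_u,\qquad \mathrm{OPT}=\max_{|S|\le k}f_D(S).$$

We study two models.

- In the **split model**, $l\le m$ and $V$ is publicly partitioned into $V_1,\dots,V_l$, each of size at least $\lfloor m/l\rfloor$. There are benefits $b_{uv}\in[0,1]$, and $f_{uj}(S)=\max_{v\in S\cap V_j}b_{uv}$, with $\max\emptyset=0$. Thus $f_D$ is a facility location function, and it is a coverage function when the benefits are binary.
- In the **replicated model**, $f_u$ is any monotone submodular function with $f_u(\emptyset)=0$, and each entry $f_{uj}$ equals $f_u$ or $0$.

Our algorithm does not use the sizes of the parts $V_j$. Its guarantee for the replicated model holds whenever the entries are normalized and monotone and each $f_u$ is submodular.

**Protocols and Differential Privacy.** The clients and the server exchange public messages from finite alphabets, for any bounded number of rounds. They have independent private coins and shared public coins. The server's last message is a set $\tilde S$ of at most $k$ items. For $\alpha\in[0,1]$, a protocol is an *$(\alpha,\Delta)$-approximation* if $\mathbb E f_D(\tilde S)\ge\alpha\,\mathrm{OPT}-\Delta$ for every $D$.

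Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Definition 3.1 (Client-level DP).** A protocol satisfies client-level $(\varepsilon,\delta)$-DP if changing one entry of a client leads to $(\varepsilon,\delta)$-close transcripts, for all public coins and all strategies of the other parties.

**Definition 3.2 (Individual-level DP).** A protocol satisfies individual-level $(\varepsilon,\delta)$-DP if changing one whole record leads to $(\varepsilon,\delta)$-close transcripts, for all public coins and all strategies of the server.

*Randomized response* $\mathrm{RR}_\varepsilon$ [25] reports a bit $a$ correctly with probability $e^\varepsilon/(1+e^\varepsilon)$. If the report is $y$, the *debiased report* is $\hat a=((e^\varepsilon+1)y-1)/(e^\varepsilon-1)$. It satisfies

$$\mathbb E\hat a=a,\qquad |\hat a|\le 1+1/\varepsilon,\qquad \operatorname{Var}\hat a=1/\kappa,\quad\text{where }\kappa=(e^\varepsilon-1)^2/e^\varepsilon. \tag{1}$$

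Randomized response is optimal for parties holding one bit each [14]. We use the following simulation theorem; see also [24].

**Lemma 3.3 (Lyu [18, Theorem 3]).** *Suppose that two interactive systems $\mathcal M^0,\mathcal M^1$, with finite alphabets and boundedly many rounds, produce $(\varepsilon,\delta)$-close transcripts against every adversary. Then there are systems $\mathcal N^0,\mathcal N^1,\mathcal E^0,\mathcal E^1$ such that, for $a\in\{0,1\}$ and every adversary, $\mathcal M^a$ behaves as follows: with probability $\delta$ it runs $\mathcal E^a$, and otherwise it runs $\mathcal N^y$ for $y\sim\mathrm{RR}_\varepsilon(a)$.*

We also use Hoeffding's maximal inequality. If each of $Y_1,\dots,Y_s$ is a sum of $n$ independent variables in $[0,b]$, then

$$\mathbb E\max_i|Y_i-\mathbb EY_i|\le b\sqrt{n\ln(2s)/2}. \tag{2}$$

**The Target Ratios.** To treat both privacy notions together, let

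$$\tau(M)=(\Lambda/M)^\gamma,\qquad(\Lambda,\gamma)=\begin{cases}(\ln^3n,\ 1/2)&\text{for client-level DP},\\(\lambda^2,\ 1)&\text{for individual-level DP},\end{cases}$$

where $\lambda=\ln n/\ln\ln n$. Informally, $\tau(M)$ is the ratio to which a union over $M$ clients can be estimated. In the replicated model, put $\rho=\tau(l)$. In the split model, put $\rho=\max\{\rho_1,\rho_2\}$, where $\rho_1=(\Lambda/l)^{\gamma/2}$ and $\rho_2=(\Lambda/k)^{\gamma/(2-\gamma)}$. In both models, let

$$\rho^*=\min\{1,\max\{\rho,k/m\}\}.$$

For $K>0$ we have $K^2\tau(\min\{l,Kk\})=\max\{(K\rho_1)^2,(K\rho_2)^{2-\gamma}\}$. Both exponents are at least 1, so in the split model

$$K^2\,\tau(\min\{l,Kk\})\ \begin{cases}\ge K\rho&\text{if }K\rho\ge1,\\ \le1&\text{if }K\rho\le1.\end{cases} \tag{3}$$

## 4 OUR ALGORITHMS

We first construct a surrogate objective that can be estimated privately. We then present the Thinned-Greedy algorithm, and finally treat the case of few clients.

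### 4.1 A Private Surrogate for Coverage

An individual who is covered at $t$ clients should contribute $\mathbf 1[t\ge1]$. The unbiased estimator of this indicator from randomized responses has variance exponential in the number of clients. We replace the indicator by a function that rises with slope $\theta$ and levels off near $t=1/\theta$. It is the integral of the classical Jackson kernel. Potentials that reward repeated coverage were used for a different purpose by Filmus and Ward [10].

**Definition 4.1 (Surrogate).** Given $\theta>0$ and an integer $M\ge1$, let $d=\lceil\sqrt{\theta M}\rceil$ and let $T_d$ be the Chebyshev polynomial of degree $d$. Define

$$w(y)=\left(\frac{1-T_d(1-2y/d^2)}{2y}\right)^2,\qquad\phi(t)=\int_0^{\theta t}w(y)\,dy.$$

**Lemma 4.2.** *The function $\phi$ is a nondecreasing polynomial of degree less than $2d$. For $t\in[0,M]$:*

1. *$0\le\phi(t)\le\min\{\theta t,2\}$;*
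2. *$\phi(1)\ge\min\{\theta,1\}/7$ and $\phi(M)\le\phi(1)+1/\theta$;*
3. *$|\phi^{(s)}(t)|\le(8\theta)^s/s!$ for every $s\ge1$.*

See Appendix C.1 for the proof. The derivative bound is what makes $\phi$ cheap to estimate. The subroutine Estimate (Algorithm 2 in Appendix B) does so with at most one randomized response per client.

**Lemma 4.3.** *There is a constant $c=c(\varepsilon,\beta)\in(0,1]$ with the following property. Suppose that $\theta\le c\,\tau(M)$ and that each client $j$ in a nonempty set $J$ of at most $M$ clients holds a bit $a_j$. Then Estimate returns an unbiased estimate of $\phi(\sum_{j\in J}a_j)$ with variance $O(n^{2\beta})$.*

See Appendix C.2 for the proof.

### 4.2 The Thinned-Greedy Algorithm

The algorithm has an integer parameter $K\ge1$ with $N=Kk\le m$. Let $J(S)$ be the set of all clients in the replicated model, and the set of owners of items of $S$ in the split model. Accordingly, let $M=l$ or $M=\min\{l,N\}$, so that $|J(S)|\le M$ whenever $|S|\le N$. For such $S$ and $z\in[0,1)$, define

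$$t_u(S,z)=|\{j\in J(S):f_{uj}(S)>z\}|,\qquad F(S)=\sum_u\int_0^1\phi(t_u(S,z))\,dz.$$

**Algorithm 1: Thinned-Greedy**

**Input:** Data set $D$, budget $k$, parameters $K$ and $\theta$
**Output:** A set $\tilde S$ of $k$ items

1. Using public coins, give each individual $u$ a uniform *slot* $\sigma_u\in[N]\times V$ and a uniform *level* $z_u\in[0,1)$, all independently. Set $L_0=\emptyset$.
2. For $i=1,\dots,N$:
   - For each $v\in V\setminus L_{i-1}$, let $S=L_{i-1}\cup\{v\}$. For every $u$ with $\sigma_u=(i,v)$, run Estimate on the bits $\mathbf 1[f_{uj}(S)>z_u]$, $j\in J(S)$. Let $\hat F_i(v)$ be $Nm$ times the sum of the results.
   - The server announces an item $v_i$ maximizing $\hat F_i$ and sets $L_i=L_{i-1}\cup\{v_i\}$.
3. Return a uniformly random $k$-subset $\tilde S$ of $L_N$.

**Algorithm Description.** Step 1 assigns every individual to a single query, as in the simulation of statistical queries under local privacy [15]. The privacy budget is therefore spent only once. Step 2 builds a list of $Kk$ items greedily for $F$, and Step 3 thins the list to a feasible set.

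**Theoretical Analysis.** The function $F$ need not be submodular. The analysis uses the following properties instead.

**Lemma 4.4.** *For sets of size at most $N$:*

1. *$F(S')-F(S)\ge\phi(1)\,(f_D(S')-f_D(S))$ whenever $S\subseteq S'$;*
2. *$\phi(1)f_D(S)\le F(S)\le\phi(M)f_D(S)$.*

*Moreover, suppose that either $K=1$, or the model is split and $\theta\le1/K$. Then:*

3. *a uniformly random $k$-subset $\tilde S$ of any $N$-set $L$ satisfies $\mathbb Ef_D(\tilde S)\ge\max\{f_D(L)/K,\ F(L)/3\}$.*

See Appendix C.3 for the proof. Part 3 says that thinning turns the surrogate value of the whole list into true value, losing only a constant factor. If the list already has true value at least $\mathrm{OPT}/2$, the thinned set has ratio $\Omega(1/K)$. Otherwise every greedy step makes progress on $F$, and the thinned set has ratio $\Omega(K\theta)$. The two cases balance at $\theta=1/K^2$.

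**Theorem 4.5.** *Algorithm 1 satisfies the chosen notion of $(\varepsilon,0)$-DP. Suppose that $\theta\le\min\{K^{-2},c\,\tau(M)\}$, and that $K=1$ in the replicated model. Then it uses $\mathrm{poly}(n,m,l)$ arithmetic operations and entry evaluations, and*

$$\mathbb Ef_D(\tilde S)\ \ge\ \frac{K\theta}{22}\,\mathrm{OPT}-O\big(m^{7/2}n^{1/2+\beta}\big).$$

*Consequently, in each of the four settings there is an efficient $(\varepsilon,0)$-DP protocol with ratio $\Omega(\rho^*)$ and this additive error.*

See Appendix C.4 for the proof.

### 4.3 Recovering the Greedy Ratio

When few clients take part in each query, we can choose a large $\theta$. The surrogate is then nearly proportional to the true objective, and no thinning is needed.

**Theorem 4.6.** *Let $M=l$ in the replicated model and $M=\min\{k,l\}$ in the split model. If $\theta=c\,\tau(M)\ge7$, then Algorithm 1 with $K=1$ has ratio $(1-1/e)(1-7/\theta)$ and additive error $O(m^{7/2}n^{1/2+\beta})$.*

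See Appendix C.5 for the proof.

## 5 LOWER BOUNDS

In this section, we show that the ratios of Theorem 4.5 are optimal up to constant factors. We first find changes to the distribution of records that no private protocol can detect. We then use them to hide a good solution.

### 5.1 Undetectable Changes

Write $[x]$ for the point mass at a record $x$, and $0$ for the all-zero record. Let $B_x(p)$ be the distribution obtained by keeping each nonzero entry of $x$ independently with probability $p$ and zeroing the rest. It is a polynomial in $p$, with

$$B_x'(0)=\sum_{j:\,x_j\ne0}\big([x^{(j)}]-[0]\big),$$

where $x^{(j)}$ keeps only entry $j$. Thus $B'_x(0)$ adds individuals who are known to exactly one client. The next lemma masks this change by adjusting a much smaller total mass of individuals.

Fix a protocol, its public coins, and all records but one. Let $\Pi$ be the linear map from the distribution of the remaining record to the distribution of the transcript.

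**Lemma 5.1.** *For every integer $M\in[\Lambda/2,\,l]$, there are finitely many points $p_i\in[0,1]$ and reals $\omega_i$ with*

$$\sum_i\omega_i=0,\qquad\Gamma:=\sum_i|\omega_i|=O(M\tau(M)),$$

*such that the following holds. For every $(\varepsilon,\delta)$-DP protocol and every record $x$ with at most $M$ nonzero entries, the signed measure $\nu_x=B_x'(0)-\sum_i\omega_iB_x(p_i)$ satisfies*

$$\|\Pi\nu_x\|_1\le\Gamma/n^2+O\big(l\delta(M+\Gamma)\big).$$

See Appendix C.6 for the proof.

### 5.2 Hiding a Good Solution

**Overview.** We form $G\approx1/\rho^*$ candidate solutions. One of them covers a constant fraction of the population, consisting of individuals who are each known to a single client. A small *masking population* conceals which candidate this is.

In the split model, one item set can cover the masking populations of many candidates at once. Giving each candidate its own mask would therefore leave too much value available, so all candidates must share one mask. We achieve this by attaching each masking individual to a random subset of the candidates. Planting a candidate changes only which masking individuals are attached to it.

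**Theorem 5.2.** *In each of the four settings, let $\delta\le1/(nl^2)$. Every $(\varepsilon,\delta)$-DP protocol that is an $(\alpha,\Delta)$-approximation, even only on coverage instances, satisfies*

$$\alpha=O\big(\rho^*+\Delta/n+\sqrt{m/n}\big).$$

See Appendix C.7 for the proof. The condition on $\delta$ includes the default choice $\delta=n^{-3/2}$ of [1] once $n\ge l^4$. Since $\rho^*\ge1/m$, Theorems 4.5 and 5.2 give Table 1.

**Corollary 5.3.** *There is a constant $C\ge1$ such that, for $0\le\delta\le1/(nl^2)$ and $Cm^{7/2}n^{1/2+\beta}\le\Delta\le n/m$, the best ratio of an $(\varepsilon,\delta)$-DP protocol with additive error $\Delta$ is $\Theta(\rho^*)$.*

Together with Theorem 4.6, this locates the point where the greedy ratio is lost. Let $M$ be as in that theorem, and suppose that $k=o(m)$. The ratio $1-1/e-o(1)$ is achievable if $M=o(\Lambda)$, and no constant ratio is achievable if $M/\Lambda\to\infty$.

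**Remark 5.4 (Optimization versus estimation).** In the split model, let $M=\min\{k,l\}\ge\Lambda$. Let $S$ contain one item from each of $M$ clients, and let $x$ be the record covered by exactly these items. Separating the positive and negative terms of $\nu_x$ and normalizing gives two distributions of records. The mean values of $S$ under them differ by a factor $\Omega(1/\tau(M))$. Yet by (7) below, for $\delta\le1/(nl^2)$ their transcripts are at total variation distance $O(1/n+1/l)$. With client-level DP and one item per client, a given $k$-set thus cannot be evaluated within a factor better than $\tilde\Omega(\sqrt k)$, although one can find a $k$-set within $O(k^{1/3})$ of the optimum.

## 6 CONCLUSION

We determined the optimal approximation ratio of private federated submodular maximization for two forms of overlap and two notions of privacy. Disjointness of the clients turns out to be essential: without it, the ratio decays polynomially, even with an almost linear additive error. When the clients own different items, selecting too many items and thinning the result is an optimal response.

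Our results are asymptotic, and we have not optimized the constants or the factor $m^{7/2}$. Finding the smallest additive error at the optimal ratio remains open, as does the extension to matroid constraints. The lower bounds concern public transcripts with information-theoretic privacy, so they do not apply to protocols that use secure computation.

## A LIST OF FREQUENT NOTATIONS

| Symbol | Description |
|---|---|
| $n,m,l,k$ | Numbers of individuals, items, clients, and selected items |
| $f_{uj},f_u,f_D$ | Entry of $u$ at client $j$, utility of $u$, and total utility |
| $\tau(M)$ | The estimation ratio $(\Lambda/M)^\gamma$ |
| $\rho^*$ | The optimal ratio, up to constant factors |
| $K,N$ | Over-selection factor and list size $Kk$ |
| $\phi,\theta,F$ | Surrogate polynomial, its initial slope, and the surrogate objective |
| $B_x(p)$ | Record $x$ with each entry kept with probability $p$ |
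| $\nu_x,\Gamma$ | Undetectable signed measure and the total weight of its mask |

## B PSEUDOCODE

Let $\phi_s$ be the $s$-th forward difference of $\phi$ at 0, and let $e_s$ be the $s$-th elementary symmetric polynomial. Different calls use independent coins.

**Algorithm 2: Estimate**

**Input:** A bit $a_j$ at each client $j\in J$

*For client-level DP:*

1. Each $j\in J$ sends $\mathrm{RR}_\varepsilon(a_j)$. Let $\hat a$ be the vector of debiased reports.
2. Return $\sum_{s=1}^{|J|}\phi_s\,e_s(\hat a)$.

*For individual-level DP:*

1. Let $\bar s=\min\{2d,|J|\}$. Public coins choose a uniform $s\in[\bar s]$ and a uniform $s$-subset $A\subseteq J$.
2. Each $j\in A$ sends $\mathrm{RR}_{\varepsilon/(2d)}(a_j)$. Let $\hat a_j$ be its debiased report.
3. Return $\bar s\,\phi_s\binom{|J|}{s}\prod_{j\in A}\hat a_j$.

## C OMITTED PROOFS

### C.1 Proof of Lemma 4.2

Since $T_d(1)=1$, the function $w$ is a nonnegative polynomial of degree $2d-2$. Hence $\phi$ is nondecreasing and has degree $2d-1$. For $t\le M$, the range of integration lies in $[0,d^2]$. On this interval, write $y=d^2\sin^2\psi$ with $\psi\in[0,\pi/2]$. Then

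$$w(y)=\left(\frac{\sin d\psi}{d\sin\psi}\right)^4\le\min\{1,y^{-2}\}.$$

Integrating gives part 1, and also $\phi(M)-\phi(1)\le\int_\theta^\infty y^{-2}dy=1/\theta$.

If $y\le1$, then $\psi\le\frac\pi2\sin\psi\le\frac\pi{2d}$. Hence $\sin d\psi\ge\frac2\pi d\psi\ge\frac2\pi d\sin\psi$, and $w(y)\ge(2/\pi)^4>1/7$. This completes part 2.

For part 3, we use V. A. Markov's inequality [4]: if a polynomial of degree at most $q$ is bounded by 1 on $[-1,1]$, its $s$-th derivative is bounded there by $q^{2s}/(1\cdot3\cdots(2s-1))\le q^{2s}/s!$. The polynomial $y\mapsto\int_0^yw-1$ is bounded by 1 on $[0,d^2]$. Its $s$-th derivative is therefore at most $(2/d^2)^s(2d)^{2s}/s!=8^s/s!$ in absolute value. Substituting $y=\theta t$ proves part 3. ∎

### C.2 Proof of Lemma 4.3

Let $\Phi(z)=\sum_{s=1}^{|J|}\phi_se_s(z)$. For a bit vector $a$ with $t$ ones, $e_s(a)=\binom ts$, so Newton's formula gives $\Phi(a)=\phi(t)$. An $s$-th forward difference of $\phi$ over integers in $[0,M]$ equals $\phi^{(s)}$ at some point of $[0,M]$. By Lemma 4.2, it is at most $(8\theta)^s/s!$ in absolute value.

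*Client-level DP.* The output is $\Phi(\hat a)$. Since $\Phi$ is multilinear,

$$\Phi(\hat a)=\Phi(a)+\sum_{\emptyset\ne A\subseteq J}\partial_A\Phi(a)\prod_{j\in A}(\hat a_j-a_j).$$

Here $\partial_A\Phi(a)$ is the $|A|$-th forward difference of $\phi$ at $\sum_{j\in J\setminus A}a_j$. The products have mean zero and are pairwise orthogonal. So the output is unbiased, and by (1),

$$\operatorname{Var}\Phi(\hat a)\le\sum_{s\ge1}\frac{M^s}{s!}\,\kappa^{-s}\,\frac{(8\theta)^{2s}}{s!^2}=\sum_{s\ge1}\Big(\frac{y^s}{s!}\Big)^3\le e^{3y},\qquad y=\Big(\frac{64M\theta^2}{\kappa}\Big)^{1/3}.$$

As $M\theta^2\le c^2\ln^3n$, this is at most $n^{2\beta}$ for small enough $c$.

*Individual-level DP.* Given $s$, the output has mean $\bar s\phi_se_s(a)$. Since $\phi_s=0$ for $s\ge2d$, its overall mean is $\Phi(a)$. By (1) and $\theta M\le d^2$, its absolute value is at most

$$2d\,\frac{(8d^2)^s}{s!^2}\Big(1+\frac{2d}\varepsilon\Big)^{2d}\le2d\,e^{6d}\Big(1+\frac{2d}\varepsilon\Big)^{2d}\le\exp\big(C_\varepsilon\,d\ln(2d)\big),$$

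where $C_\varepsilon$ depends only on $\varepsilon$. Now $\theta M\le c\lambda^2$. For large $n$, this gives $d\le2\sqrt c\,\lambda$ and $\ln(2d)\le\ln\ln n$. The output is then bounded by $n^{2C_\varepsilon\sqrt c}$, which is at most $n^\beta$ for small enough $c$. ∎

### C.3 Proof of Lemma 4.4

We have $f_u(S)=\int_0^1\mathbf 1[t_u(S,z)\ge1]\,dz$, and $t_u(S,z)$ is monotone in $S$. For integers $0\le t\le t'\le M$,

$$\phi(t')-\phi(t)\ge\phi(1)\big(\mathbf 1[t'\ge1]-\mathbf 1[t\ge1]\big),\qquad\phi(1)\mathbf 1[t\ge1]\le\phi(t)\le\phi(M)\mathbf 1[t\ge1].$$

Integrating over $z$ and summing over $u$ proves parts 1 and 2.

For part 3, add the items of $L$ in a uniformly random order. By submodularity, the expected gains are nonincreasing, so

$$\mathbb Ef_D(\tilde S)\ge\frac k{|L|}f_D(L). \tag{4}$$

It remains to compare with $F(L)$. If $K=1$, then $\tilde S=L$, and part 2 gives $f_D(L)\ge F(L)/2$. In the split model, fix $u$ and $z$, and let $t=t_u(L,z)$. Different clients own different items, so $L$ contains at least $t$ items with $b_{uv}>z$. The set $\tilde S$ contains one of them with probability at least

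$$1-(1-1/K)^t\ge1-e^{-\theta t}\ge\tfrac13\min\{\theta t,2\}\ge\tfrac13\phi(t).$$

Integrating over $z$ and summing over $u$ gives $\mathbb Ef_D(\tilde S)\ge F(L)/3$. ∎

### C.4 Proof of Theorem 4.5

*Privacy and running time.* Each individual takes part in at most one call to Estimate. Which clients report in that call is determined by the public coins and the earlier transcript. Write the probability of a transcript as a product over its messages. For client-level DP, changing an entry affects at most one factor, by a ratio of at most $e^\varepsilon$. For individual-level DP, changing a record affects at most $2d$ factors, each by a ratio of at most $e^{\varepsilon/(2d)}$. This proves privacy. There are at most $n$ calls, and all the values $e_s(\hat a)$ in a call can be computed with $O(M^2)$ operations.

*Estimation error.* Let $\mathrm{Err}=\max_{i,v}|\hat F_i(v)-F(L_{i-1}\cup\{v\})|$, taken over the queries made. For a fixed slot $\sigma$ and a fixed set $S$ with $|S|\le N$, define

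$$Y_{\sigma,S}=Nm\sum_u\mathbf 1[\sigma_u=\sigma]\,\phi(t_u(S,z_u)).$$

This is a sum of $n$ independent terms in $[0,2Nm]$, with mean $F(S)$. There are at most $m^22^m$ pairs $(\sigma,S)$, so (2) gives

$$\mathbb E\max_{\sigma,S}|Y_{\sigma,S}-F(S)|=O(m^{5/2}\sqrt n).$$

This bound covers the adaptively chosen sets too.

Next, condition on the slots, the levels, and the iterations before $i$. Let $n_{i,v}$ be the number of individuals in slot $(i,v)$. By Lemma 4.3, the difference $\hat F_i(v)-Y_{(i,v),L_{i-1}\cup\{v\}}$ has mean zero and variance $O(m^4n_{i,v}n^{2\beta})$. The second moments of all these differences sum to $O(m^4n^{1+2\beta})$, so their largest absolute value has expectation $O(m^2n^{1/2+\beta})$. Therefore

$$\mathbb E\,\mathrm{Err}=O(m^{5/2}n^{1/2+\beta}). \tag{5}$$

*Approximation.* By monotonicity and submodularity, some $v\notin L_{i-1}$ increases $f_D$ by at least $(\mathrm{OPT}-f_D(L_{i-1}))/k$. Part 1 of Lemma 4.4 and the choice of $v_i$ give

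$$F(L_i)-F(L_{i-1})\ge\frac{\phi(1)}k\big(\mathrm{OPT}-f_D(L_{i-1})\big)-2\,\mathrm{Err}. \tag{6}$$

Summing over $i\le N$ and using $f_D(L_{i-1})\le f_D(L_N)$, we obtain

$$F(L_N)\ge K\phi(1)\big(\mathrm{OPT}-f_D(L_N)\big)-2N\,\mathrm{Err}.$$

Let $\mathrm{ALG}=\mathbb Ef_D(\tilde S)$. Part 3 of Lemma 4.4 gives $\mathbb EF(L_N)\le3\,\mathrm{ALG}$ and $\mathbb Ef_D(L_N)\le K\,\mathrm{ALG}$. Hence

$$\mathrm{ALG}\ge\frac{K\phi(1)}{3+K^2\phi(1)}\,\mathrm{OPT}-N\,\mathbb E\,\mathrm{Err}.$$

The fraction increases with $\phi(1)$, and $\phi(1)\ge\theta/7$. It is therefore at least $K\theta/(21+K^2\theta)\ge K\theta/22$. Together with (5) and $N\le m$, this proves the stated bound.

*Choice of parameters.* In the replicated model, take $K=1$ and $\theta=\min\{1,c\rho\}$. In the split model, take $K=\lceil1/(c\rho)\rceil$ and $\theta=K^{-2}$. Then $K\rho\ge1/c\ge1$, so (3) gives $\theta\le c\,\tau(M)$. In both models, $K\theta=\Omega(\min\{1,\rho\})$.

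By (4) with $L=V$, a random $k$-subset of $V$ has ratio $k/m$ and uses no data. We output such a set whenever $k/m\ge K\theta$, which includes the case $Kk>m$. Otherwise we run Algorithm 1. The resulting ratio is $\Omega(\rho^*)$. ∎

### C.5 Proof of Theorem 4.6

The proofs of (5) and (6) require only $\theta\le c\,\tau(M)$. By (6) and part 2 of Lemma 4.4,

$$F(L_i)-F(L_{i-1})\ge\frac{\phi(1)\,\mathrm{OPT}-F(L_{i-1})}k-2\,\mathrm{Err}.$$

Iterating gives $F(L_k)\ge(1-1/e)\phi(1)\,\mathrm{OPT}-2k\,\mathrm{Err}$. Also, $f_D(L_k)\ge F(L_k)/\phi(M)$. By Lemma 4.2, $\phi(M)\ge1/7$ and $\phi(1)/\phi(M)\ge1-7/\theta$. Taking expectations and applying (5) finishes the proof. ∎

### C.6 Proof of Lemma 5.1

*The points and weights.* We use the classical differentiation formula behind Markov's inequality. Given an integer $r\ge1$ and $p\in(0,1]$, let $p_i=p(1-\cos(i\pi/r))/2$ for $0\le i\le r$. Let $\ell_i$ be the Lagrange basis polynomials for these points, and put $\omega_i=\ell_i'(0)$. Then

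$$P'(0)=\sum_i\omega_iP(p_i)\quad\text{for every polynomial }P\text{ of degree at most }r.$$

In particular, $\sum_i\omega_i=0$. Since $p_0=0$, we have

$$\omega_0=-\sum_{s\ge1}\frac1{p_s},\qquad\omega_i=\frac1{p_i}\prod_{s\ne0,i}\frac{p_s}{p_s-p_i}\quad(i\ge1).$$

So $\omega_i$ has sign $(-1)^{i-1}$. The polynomial $P(t)=-T_r(1-2t/p)$ has $P(p_i)=(-1)^{i-1}$, and therefore $\Gamma=P'(0)=2r^2/p$.

The functional $P\mapsto P'(0)-\sum_i\omega_iP(p_i)$ thus vanishes on $t^s$ for $s\le r$, and it is at most $\Gamma p^s$ in absolute value on $t^s$ for $s>r$. We also note that $\|\nu_x\|_1\le2M+\Gamma$.

Let $J$ be the set of clients with a nonzero entry in $x$. We identify the records in the support of $\nu_x$ with vectors $a\in\{0,1\}^J$ that specify the entries kept. The data of client $j$ depends only on $a_j$.

*Client-level DP.* Take $r=\lceil2\ln n\rceil$ and $p=\min\{1,\sqrt{r/(e^3\kappa M)}\}$. Since $M\ge\Lambda/2\ge r$, we have $\Gamma=O(\sqrt{Mr^3})=O(M\tau(M))$.

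Apply Lemma 3.3 to each client of $J$ in turn, treating the other parties as the adversary. This gives

$$\Pi=(1-\delta)^{|J|}\,\Pi'R+\big(1-(1-\delta)^{|J|}\big)\Pi'',$$

where $R$ applies $\mathrm{RR}_\varepsilon$ to each bit and $\Pi',\Pi''$ are Markov kernels. Hence $\|\Pi\nu_x\|_1\le\|R\nu_x\|_1+l\delta\|\nu_x\|_1$.

For a report $y_j$, let $\chi_j=\Pr[y_j\mid1]/\Pr[y_j\mid0]-1$. Under $R[0]$, the $\chi_j$ are independent, with mean 0 and variance $\kappa$. The density of $RB_x(t)$ with respect to $R[0]$ is

$$\prod_{j\in J}(1+t\chi_j)=\sum_st^se_s(\chi).$$

The functions $e_s(\chi)$ are orthogonal, and $\mathbb E\,e_s(\chi)^2=\binom{|J|}s\kappa^s\le(eM\kappa/s)^s$. Bounding the $L^1$ norm of the density of $R\nu_x$ by its $L^2$ norm, we get

$$\|R\nu_x\|_1^2\le\Gamma^2\sum_{s>r}\Big(\frac{eM\kappa p^2}s\Big)^s\le\Gamma^2\sum_{s>r}e^{-2s}\le\Gamma^2/n^4.$$

*Individual-level DP.* Take $r=\lceil5\lambda\rceil$ and $p=1$, so that $\Gamma=O(\lambda^2)=O(M\tau(M))$. Let $P_t=\Pi B_x(t)$. Each $\Pi[a]$ is $(\varepsilon,\delta)$-close to $P_0$, and hence so is each mixture $P_t$.

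Call a transcript $\pi$ *regular* if $P_0(\pi)>0$ and $P_t(\pi)/P_0(\pi)\in[e^{-2\varepsilon},e^{2\varepsilon}]$ for both $t=1/2$ and $t=1$. For the event $E=\{P_t>e^{2\varepsilon}P_0\}$, privacy gives $e^{2\varepsilon}P_0(E)\le e^\varepsilon P_0(E)+\delta$. For the event $E'=\{P_0>e^{2\varepsilon}P_t\}$, it gives $P_0(E')\le e^{-\varepsilon}P_0(E')+\delta$. So irregular transcripts have probability $O(\delta)$ under $P_0$, and therefore under every $\Pi[a]$. They contribute $O(\delta)\|\nu_x\|_1$ to $\|\Pi\nu_x\|_1$.

Now fix a regular $\pi$. Since the private coins are independent, the probability of $\pi$ on input $a$ is a product of factors that each depend on at most one $a_j$ [3]. Consequently,

$$P_t(\pi)=P_0(\pi)\prod_{j\in J}(1+t\eta_j)$$

for some reals $\eta_j\ge-1$. In fact $\eta_j>-1$, because $P_1(\pi)>0$. Regularity gives

$$\prod_j\Big(1+\frac{\eta_j^2}{4(1+\eta_j)}\Big)=\frac{P_{1/2}(\pi)^2}{P_0(\pi)P_1(\pi)}\le e^{6\varepsilon}.$$

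Thus $\sum_j\eta_j^2/(1+\eta_j)=O(1)$. This confines each $1+\eta_j$ between two positive constants, so $\sum_j\eta_j^2=O(1)$. It also follows that

$$\Big|\sum_j\eta_j\Big|\le\Big|\sum_j\ln(1+\eta_j)\Big|+O\Big(\sum_j\eta_j^2\Big)=O(1).$$

For complex $z$, we have $|1+z\eta_j|^2\le\exp(2\eta_j\operatorname{Re}z+\eta_j^2|z|^2)$. Hence $|\prod_j(1+z\eta_j)|\le\exp(O(|z|+|z|^2))$. Cauchy's estimate on the circle $|z|=\sqrt s$ bounds the coefficient of $z^s$ by $(C_0/\sqrt s)^s$, where $C_0$ depends only on $\varepsilon$. Therefore

$$|\Pi\nu_x(\pi)|\le P_0(\pi)\,\Gamma\sum_{s>r}(C_0/\sqrt s)^s\le P_0(\pi)\,\Gamma\,n^{-5/2+o(1)}.$$

For large $n$, the regular transcripts contribute at most $\Gamma/n^2$ in total. ∎

### C.7 Proof of Theorem 5.2

We may assume that $\rho^*\le1/4$, since otherwise the claim follows from $\alpha\le1$. Let $G=\lfloor1/(2\rho^*)\rfloor$. Then

$$G\ge2,\qquad1/G\le4\rho^*,\qquad G\rho\le1,\qquad2Gk\le m.$$

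*Reduction to a planted family.* We will construct distributions $\mu_0,\mu_1,\dots,\mu_G$ on coverage records. Let $\bar f_g(S)$ be the mean utility of $S$ for a record drawn from $\mu_g$. The distributions will have three properties.

- (A) For each $g\ge1$, there is a set $O_g$ with $|O_g|\le k$ and $\bar f_g(O_g)=\Omega(1)$.
- (B) Every $S$ with $|S|\le k$ has $\frac1G\sum_{g\ge1}\bar f_g(S)=O(1/G)$.
- (C) The transcripts on $\mu_g^{\otimes n}$ and $\mu_0^{\otimes n}$ are at total variation distance $O(1/n+1/G)$.

These properties imply the theorem. Write $\mathbb E_g$ for expectation when $D\sim\mu_g^{\otimes n}$. By (A), $\mathbb E_g\mathrm{OPT}=\Omega(n)$. By (2), $\mathbb E_g\max_S|f_D(S)-n\bar f_g(S)|\le\sqrt{nm}$. The approximation guarantee and (C) then give

$$\Omega(\alpha)\le\mathbb E_g\bar f_g(\tilde S)+\frac\Delta n+\sqrt{\frac mn}\le\mathbb E_0\bar f_g(\tilde S)+O\Big(\frac1n+\frac1G\Big)+\frac\Delta n+\sqrt{\frac mn}.$$

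Averaging over $g$ and applying (B) proves the bound.

To verify (C), we will write $Z(\mu_g-\mu_0)$ as an average of measures $\pm\nu_x$ from Lemma 5.1, for some $Z\ge\Gamma/2$. Change the distribution of one record at a time, conditioning on the other records and the public coins. Since $\delta\le1/(nl^2)$, the lemma bounds the total variation distance by

$$\frac nZ\Big(\frac\Gamma{n^2}+O\big(l\delta(M+\Gamma)\big)\Big)=O\Big(\frac1n+\frac{M/Z+1}l\Big). \tag{7}$$

*The split model.* Since $\rho\le1$, we have $k,l\ge\Lambda$. Also, $G\le1/\rho_1\le\sqrt l$. Set

$$h=\min\{k,\lfloor l/G\rfloor\},\qquad M=Gh,\qquad q=\lfloor k/h\rfloor.$$

Then $\frac12\min\{l,Gk\}\le M\le l$, so Lemma 5.1 applies. By (3),

$$\Gamma/h=O(G\tau(M))=O\big(G\,\tau(\min\{l,Gk\})\big)=O(1/G). \tag{8}$$

Every client owns at least $q$ items. Indeed, $q=1$ if $h=k$, and otherwise $q\le2Gk/l\le m/l$.

Choose disjoint groups $J_1,\dots,J_G$ of $h$ clients each. For each of these clients $j$, choose distinct items $v_{j,1},\dots,v_{j,q}\in V_j$. Let $O_g=\{v_{j,y}:j\in J_g,\ y\in[q]\}$. These sets are disjoint, and their common size $hq$ lies in $[k/2,k]$. Let $U_g$ be the distribution of a record that is covered by exactly one item, chosen uniformly from $O_g$.

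Draw $\xi\in\{0,1\}^G$ and $y\in[q]$ uniformly and independently. Let $X$ be the record covered by exactly the items $v_{j,y}$ with $j\in\bigcup_{g:\xi_g=1}J_g$. It has at most $M$ nonzero entries. With $Z=h/2+\Gamma$, define

$$Z\mu_0=\frac h2\,[0]+\sum_i|\omega_i|\,\mathbb E\,B_X(p_i),$$

$$Z\mu_g=\frac h2\,U_g+\sum_i\mathbb E\Big[\big(|\omega_i|-(2\xi_g-1)\omega_i\big)B_X(p_i)\Big].$$

All coefficients are nonnegative, and each sum over $i$ has total mass $\Gamma$. So these are probability distributions.

The expectation $\mathbb E[(2\xi_g-1)\xi_{g'}]$ equals $1/2$ if $g'=g$ and 0 otherwise. Hence $\mathbb E[(2\xi_g-1)B_X'(0)]=\frac h2(U_g-[0])$, and

$$Z(\mu_g-\mu_0)=\mathbb E\big[(2\xi_g-1)\,\nu_X\big].$$

Since $M/Z\le2G$ and $G\le\sqrt l$, the bound (7) gives (C). By (8), $\bar f_g(O_g)\ge h/(2Z)=\Omega(1)$, which is (A). Finally,

$$\bar f_g(S)\le\frac{|S\cap O_g|}{hq}+\frac\Gamma Z.$$

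The average over $g$ is at most $2/G+2\Gamma/h=O(1/G)$, which is (B).

*The replicated model.* Here $l\ge\Lambda$. Take $M=l$, so that $\Gamma=O(l\rho)=O(l/G)$. Choose disjoint $k$-sets $O_1,\dots,O_G$, and let $O$ be their union. For $v\in O$, let $x_v$ be the record whose $l$ entries all equal $S\mapsto\mathbf 1[v\in S]$. Define

$$H_v^\pm=\sum_{i:\,\pm\omega_i>0}|\omega_i|\,B_{x_v}(p_i).$$

Each of these measures has mass $\Gamma/2$. Let $U_g$ be uniform on the records $x_v^{(j)}$ with $v\in O_g$ and $j\in[l]$. With $Z=l+G\Gamma/2=\Theta(l)$, define

$$Z\mu_0=l\,[0]+\frac1k\sum_{v\in O}H_v^+,\qquad Z\mu_g=l\,U_g+\frac1k\sum_{v\in O_g}H_v^-+\frac1k\sum_{v\in O\setminus O_g}H_v^+.$$

These are probability distributions, and $Z(\mu_g-\mu_0)=\frac1k\sum_{v\in O_g}\nu_{x_v}$. Since $1/l\le\rho\le1/G$, the bound (7) gives (C). Property (A) holds because $\bar f_g(O_g)\ge l/Z$. Records in the support of $H_v^\pm$ can be covered only by $v$, so for $|S|\le k$,

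$$\bar f_g(S)\le\frac{|S\cap O_g|}k+\frac\Gamma{2Z}.$$

The average over $g$ is at most $2/G$, which is (B). ∎
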